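# Orthogonal parametrizations of the exponential statistical manifold: analytic parameters, ratios of means and Markov–Krein moments

Claude

*Autonomous unpublished manuscript*

Let $X$ be a connected open subset of $\mathbb R^d$, and let $\psi$ be a $k$-dimensional parameter on the exponential statistical manifold of $X$. Pistone and Rogantin showed in 1999 that a mean parameter can be completed by a nuisance parameter orthogonal to it. We prove a converse for analytic parameters, whose components are quotients of analytic functions of the mean of a bounded analytic statistic, possibly infinite dimensional. No estimating equation and no convexity of the level sets is assumed. If the restriction of $\psi$ to the point masses has rank at least two somewhere, then $\psi$ has an orthogonal complement if and only if it is locally a function of $k$ ratios of means with a common denominator. In rank one, the only other possibility is that $\psi$ reduces, for small dispersion, to the first $k$ moments of one real variable. This exception occurs: for every $k$, the Markov–Krein transform gives an infinite-dimensional family of parameters which have an orthogonal complement and are not ratios of means.

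*Keywords:* exponential statistical manifolds; influence functions; least favourable models; Markov–Krein transform; mean parameters; orthogonality

## 1. Introduction

This paper asks which parameters of a completely unknown distribution admit an orthogonal nuisance parameter. General references on orthogonal parameters are Huzurbazar (1950), Barndorff-Nielsen (1978), Amari (1985) and Cox and Reid (1987). We work on the manifold of Pistone and Sempi (1995), with the notion of orthogonality of Pistone and Rogantin (1999).

For a scalar parameter of interest, an orthogonal nuisance parameter always exists locally. Its level sets are least favourable, in the sense of Stein (1956), at each of their points; they are the universal least favourable submodels of van der Laan and Gruber (2016). For a vector parameter there is an integrability condition (Amari 1985; Cox and Reid 1987). It has been verified in particular models; see Barndorff-Nielsen and Blæsild (1983), Huang and Rathouz (2017) and Shen *et al.* (2025). In the nonparametric model the basic solution is the mixed parametrization (Pistone and Rogantin 1999, Theorem 32), where the parameter of interest is a mean. Related results start from the mean and characterize the models which estimate it (Campbell 1970; Gouriéroux *et al.* 1984). Here the parameter itself is the unknown.

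We solve the integrability condition in the class of *analytic parameters* (Definition 1), under a non-degeneracy condition at one point mass. On a bounded sample space this class contains rational functions of moments, expectations of $U$-statistics with analytic kernels, and minimizers of analytic convex losses with positive definite Hessian. The results are as follows.

(i) Suppose that $x\mapsto\psi(\delta_x)$ has rank at least two somewhere or, more generally, that the leading Taylor terms of the influence functions at one point mass have no common factor. Then $\psi$ has an orthogonal complement if and only if it is locally a function of
$$\mathrm E_q[t_1]/\mathrm E_q[t_0],\ \ldots,\ \mathrm E_q[t_k]/\mathrm E_q[t_0].$$
If two coordinate means, or two coordinate variances, are among the components of $\psi$, the mixed parametrization is the only solution.

(ii) Suppose only that $\psi$ is non-constant on point masses. If it has an orthogonal complement, then either it is as in (i), or its small-dispersion limit at generic points is the parameter formed by the first $k$ moments of a linear form.

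(iii) Rank two cannot be lowered to rank one in (i). For example, if $m_r$ are the moments of a bounded real variable, the pair
$$(2m_2-m_1^2,\quad 3m_3-3m_1m_2+m_1^3)$$
has an orthogonal complement, although it is not a ratio of means and is not defined by any estimating equation.

We do not list all the solutions in the second alternative of (ii). Parameters such as quantiles and rank correlations are not analytic and are not covered.

The method is a transformation of the sample space. When $X$ is contracted to a point, orthogonality forces the limit of $\psi$ to be a mean parameter with polynomial statistics. We then show that the only deformations of this limit which preserve orthogonality are ratios of means.

Section 2 gives the definitions and the integrability condition. Section 3 studies the contraction and Section 4 the deformations. Results (i) and (ii) are proved in Section 5, and (iii) in Section 6.

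## 2. Parameters on the exponential manifold

### 2.1. Functional framework

Let $X\subset\mathbb R^d$ be open and connected, with Lebesgue measure as the reference measure. Let $\mathscr E$ be a maximal exponential model on $X$. Around $p\in\mathscr E$ the densities are written $q=\mathrm e^{u-K_p(u)}p$, where $u$ lies in the centred Cramér class $B_p$. The tangent space at $q$ is the space of scores $B_q$, with the scalar product $\mathrm E_q[vw]$. The letter $Q$ denotes an arbitrary Borel probability measure on $X$.

**Definition 1 (Analytic parameter).** *Let $T$ be a bounded real-analytic map from $X$ to a real Banach space, and put $\eta=\eta(Q)=\mathrm E_Q[T]$. Let $\Psi_i,\Psi_i^0$ be real-analytic functions on a neighbourhood of the closed convex hull of $T(X)$, and put*
$$\psi_i(Q)=F_i(\eta(Q)),\qquad F_i=\Psi_i/\Psi_i^0,\qquad i=1,\ldots,k.$$
*The component $\psi_i$ is* defined *at $Q$ if $\Psi_i^0(\eta)\neq0$. Its* influence function *is then*
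$$\varphi_i(x;Q)=\mathrm DF_i(\eta)(T(x)-\eta).$$
*A density $q\in\mathscr E$ is* regular *if all the components are defined at $q$ and the functions $\varphi_i(\cdot\,;q)$ span a space $M_q$ of dimension $k$. If there is a regular density, $\psi$ is an* analytic parameter *of dimension $k$.*

Since $T$ is bounded, $q\mapsto\eta(q)$ is smooth on $\mathscr E$, with differential $v\mapsto\mathrm E_q[vT]$. Hence the regular densities form an open set, on which $\mathrm d_q\psi_i(v)=\mathrm E_q[\varphi_iv]$. There we have the orthogonal splitting
$$B_q=M_q\oplus\ker\mathrm d_q\psi. \tag{1}$$

***Example 2.*** Let $X$ be bounded, and let $T(x)$ be evaluation at $x$ on the Bergman space of a small complex neighbourhood of $\overline X$. If a kernel $g$ is analytic near $\overline X^{\,n}$, then $\int g\,\mathrm dQ^{\otimes n}$ is a continuous polynomial in $\eta$. The minimizer in $\theta$ of $\mathrm E_Q[(1+|x-\theta|^2)^{1/2}]$ is unique and non-degenerate for every $Q$ on $\overline X$, so it is analytic in $\eta$ by the implicit function theorem. Quotients are allowed in order to include regression coefficients and squared correlations.

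We shall need the functions
$$\beta_{ij}(x;Q)=\mathrm D^2F_j(\eta)\big(T(x)-\eta,\mathrm E_Q[\varphi_iT]\big)-\mathrm D^2F_i(\eta)\big(T(x)-\eta,\mathrm E_Q[\varphi_jT]\big).$$
Thus $\beta_{ij}$ is the derivative of $\varphi_j$ along the score $\varphi_i$, minus the derivative of $\varphi_i$ along the score $\varphi_j$.

An *admissible expression* $Z(Q_1,\ldots,Q_s;x_1,\ldots,x_s)$ is a polynomial in the quantities $\Psi_i^0(\eta(Q_r))$, $\varphi_i(x_t;Q_r)$ and $\beta_{ij}(x_t;Q_r)$, with its denominators cleared.

**Lemma 3 (Continuation).** *An admissible expression vanishes identically in each of the following cases.*

(a) *It vanishes for all $x_t\in X$ when the $Q_r$ range over a non-empty open subset of $\mathscr E$.*

(b) *It vanishes when the $x_t$ lie in a given ball and the $Q_r$ have finite support in that ball.*

***Proof.*** As $T$ is bounded and continuous, $Z$ is continuous under weak convergence of the $Q_r$. It is analytic along mixture segments. For finitely supported measures it is also analytic in the atoms and in the $x_t$.

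(a) Take $q$ in the open set, and densities $q_r$ with $q_r/q$ bounded. The densities $(1-t)q+tq_r$ are in the open set for small $t$. Hence $Z$ vanishes on them for all $t\in[0,1]$. Such densities $q_r$ are weakly dense among all probability measures.

(b) Since $X$ is connected, $Z$ vanishes for all $x_t$ and all finitely supported measures. These measures are weakly dense. □

### 2.2. Orthogonality

**Definition 4 (Orthogonal complement).** *An* orthogonal complement *of $\psi$ at a regular density is a smooth Banach-space-valued map $\lambda$, defined near that density, such that $(\psi,\lambda)$ is a chart and the level sets of $\psi$ and $\lambda$ are orthogonal wherever they meet.*

This is Definition 31 of Pistone and Rogantin (1999), applied to a chart. The next proposition is the classical integrability condition in this setting.

**Proposition 5.** *For an analytic parameter the following are equivalent.*

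(a) *There is an orthogonal complement at some regular density.*

(b) *Through each density of some non-empty open set of regular densities there passes a submodel whose tangent space at each of its points $q$ is $M_q$.*

(c) *The functions $1,\varphi_1,\ldots,\varphi_k,\beta_{ij}$ are linearly dependent, for all $i,j$ and all $Q$ at which $\psi$ is defined.*

(d) *There is an orthogonal complement at every regular density.*

***Proof.*** Under (a), the level sets of $\lambda$ have dimension $k$ and are orthogonal to $\ker\mathrm d\psi$. By (1) they satisfy (b).

In the chart at $p$, the subbundle $M$ is spanned by the vector fields $\varphi_i-\mathrm E_p[\varphi_i]$, whose brackets are $\beta_{ij}-\mathrm E_p[\beta_{ij}]$. Thus (b) gives the dependence in (c) on an open set. This dependence is the vanishing of the determinant of the values at $k+2$ points, so Lemma 3(a) gives (c).

Under (c), the Frobenius theorem (Lang 1995, Chapter VI) gives a chart $(t,\lambda)$ near any regular density, with $t\in\mathbb R^k$, such that the level sets of $\lambda$ are tangent to $M$. Since $\mathrm d\psi$ is invertible on $M$, the pair $(\psi,\lambda)$ is a chart. It is orthogonal by (1). This proves (d), which implies (a). □

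When these conditions hold we say simply that $\psi$ *has an orthogonal complement*.

### 2.3. Mean parameters and their ratios

**Definition 6 (Ratio of means).** *An analytic parameter of dimension $k$ is a* ratio of means *if its influence functions, at all $Q$ where $\psi$ is defined, lie in one space $E$ of bounded functions of dimension $k+1$.*

**Proposition 7.** *An analytic parameter is a ratio of means if and only if, near some regular density, it is a smooth function of $k$ ratios $\mathrm E_q[t_j]/\mathrm E_q[t_0]$ with bounded $t_0,\ldots,t_k$. In that case it has an orthogonal complement.*

***Proof.*** Let $t_0,\ldots,t_k$ be a basis of $E$. The function $q\mapsto\mathrm E_q[t_0]$ vanishes on no open set. Near a regular density where it is non-zero,
$$M_q=\{f\in E:\mathrm E_q[f]=0\}.$$
This is also the span of the influence functions of the ratios, so the two submersions have the same local level sets. The models
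$$\{\mathrm e^fq:\ f\in E,\ \mathrm E_q[\mathrm e^f]=1\} \tag{2}$$
satisfy Proposition 5(b) near $f=0$.

Conversely, if $\psi$ is a function of such ratios on an open set, all the determinants
$$\det[\varphi_{i_r}(x_t;Q_r)]_{r,t=1}^{k+2} \tag{3}$$
vanish there. By Lemma 3(a) they vanish identically, which gives Definition 6. □

If $1\in E$ we may take $t_0=1$. Then $\psi$ is locally equivalent to a mean parameter, the models (2) are exponential, and we recover the mixed parametrization.

## 3. Contraction of the sample space

### 3.1. Formal expansions

Fix $x_0\in X$ and take it as the origin. Fix an integer $N\geqslant0$ and put $\kappa=\varepsilon^N$. Let $\nu$ be a finitely supported probability measure in a ball $X_0\subset X$ centred at $0$. Write $m_\alpha=\mathrm E_\nu[x^\alpha]$ for multi-indices $\alpha\neq0$. Let $\nu_\varepsilon$ be the image of $\nu$ under $x\mapsto\varepsilon x$, and put
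$$Q_\varepsilon=(1-\kappa)\delta_0+\kappa\nu_\varepsilon,\qquad0\leqslant\varepsilon\leqslant1.$$
If $T_\alpha$ are the Taylor coefficients of $T$, then for small $\varepsilon$
$$\eta(Q_\varepsilon)=T(0)+\kappa\sum_{\alpha\neq0}\varepsilon^{|\alpha|}m_\alpha T_\alpha. \tag{4}$$

An admissible expression, evaluated at measures of the form $Q_\varepsilon$ and at points $\varepsilon x_t$, therefore has a Taylor series in $\varepsilon$. Its coefficients are polynomials in the $x_t$ and in the moments, with one set of moments for each measure. Any finite list of moments ranges over a set with non-empty interior, so we may treat the moments as independent indeterminates.

*The series is zero if and only if the expression vanishes identically.* Indeed, the expression is analytic in $\varepsilon\in[0,1]$, and at $\varepsilon=1$ Lemma 3(b) applies. We call this the *transfer principle*.

Let $\mathbb F$ be the field of real rational functions of the $m_\alpha$; each element involves finitely many of them. By the transfer principle the denominators of $\psi$ have non-zero series. Thus $\psi_i(Q_\varepsilon)$ defines an element of the field of Laurent series $\mathbb F((\varepsilon))$, again denoted by $\psi_i$.

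Define the $\mathbb F$-linear map $\langle\cdot\rangle$ on $\mathbb F[x]$ by $\langle1\rangle=0$ and $\langle x^\alpha\rangle=m_\alpha$. Put
$$\begin{aligned}
c(a,b)&=\langle(a-a(0))(b-b(0))\rangle-\kappa\langle a\rangle\langle b\rangle,\\
\nabla F&=\sum_{\alpha\neq0}(x^\alpha-\kappa m_\alpha)\frac{\partial F}{\partial m_\alpha},\qquad D_aF=c(a,\nabla F).
\end{aligned}$$
These formulae extend termwise to $a,b\in\mathbb F[x]((\varepsilon))$ and $F\in\mathbb F((\varepsilon))$. The derivations $D_a$ and $\nabla$ act on polynomials through their coefficients, and $\nabla_y$ denotes $\nabla$ written in the variable $y$. The bracket is
$$[a,b]=D_ab-D_ba.$$
The *expectation* of $a$ is $a(0)+\kappa\langle a\rangle$. It is $0$ for every gradient $\nabla F$, and it is $1$ for $a=1$.

The covariance of $a(\cdot/\varepsilon)$ and $b(\cdot/\varepsilon)$ under $Q_\varepsilon$ is $\kappa\,c(a,b)$. Together with (4) and the chain rule, this gives the identities of series
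$$\varphi_i(\varepsilon x;Q_\varepsilon)=\kappa^{-1}\nabla\psi_i,\qquad\beta_{ij}(\varepsilon x;Q_\varepsilon)=\kappa^{-2}[\nabla\psi_i,\nabla\psi_j]. \tag{5}$$

In Lemmas 8 and 11, $\kappa$ is treated as a real constant. Those lemmas are applied to leading coefficients in $\varepsilon$, where $\kappa$ takes the value $1$ if $N=0$ and the value $0$ otherwise.

**Lemma 8.** *For a real polynomial $f$ with $f(0)=0$, let $L_f=f-\kappa\langle f\rangle+D_f$, acting on $\mathbb F[x]$.*

(a) *We have $\nabla D_f=L_f\nabla$, and the operators $L_f$ commute with each other.*

(b) *If $f\neq0$, $F\in\mathbb F$ and $D_fF=0$, then $F$ is a real constant.*

***Proof.*** (a) The map $\nabla D_f-L_f\nabla$ is a derivation from $\mathbb F$ to $\mathbb F[x]$. It is therefore enough to test it on $\langle g\rangle$, where $g$ is a non-constant monomial. Both terms give
$$fg-\kappa\big(\langle fg\rangle+\langle f\rangle g+\langle g\rangle f\big)+2\kappa^2\langle f\rangle\langle g\rangle.$$
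For real $f,g,h$ vanishing at $0$, the quantity $D_f\langle g\rangle=c(f,g)$ is symmetric. So is
$$D_fD_g\langle h\rangle=\langle fgh\rangle-\kappa\big(\langle f\rangle\langle gh\rangle+\langle g\rangle\langle fh\rangle+\langle h\rangle\langle fg\rangle\big)+2\kappa^2\langle f\rangle\langle g\rangle\langle h\rangle.$$
Hence $L_f$ and $L_g$ commute.

(b) By (a), $L_f\nabla F=0$. The operator $L_f$ raises the degree of a non-zero polynomial by $\deg f$. Hence $\nabla F=0$. □

### 3.2. The limit space

**Definition 9 (System, limit space).** *A* system *is a $(k+1)$-dimensional $\mathbb F((\varepsilon))$-subspace $\mathscr S$ of $\mathbb F[x]((\varepsilon))$ which is spanned by $1$ and $k$ gradients and is closed under the bracket. Its* limit space *$\mathscr S_0\subset\mathbb F[x]$ is the set of values at $\varepsilon=0$ of the elements of $\mathscr S\cap\mathbb F[x][[\varepsilon]]$.*

The limit space has dimension $k+1$ over $\mathbb F$. Indeed, the coefficients of $k+1$ suitable monomials embed $\mathscr L=\mathscr S\cap\mathbb F[x][[\varepsilon]]$ in $\mathbb F[[\varepsilon]]^{k+1}$ as a submodule of full rank. Thus $\mathscr L$ is free of rank $k+1$, and $\mathscr S_0=\mathscr L/\varepsilon\mathscr L$.

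**Proposition 10 (The limit is a mean parameter).** *Let the analytic parameter $\psi$ have an orthogonal complement. Then $1,\nabla\psi_1,\ldots,\nabla\psi_k$ span a system $\mathscr S$. If $\mathscr S_0$ contains one non-constant real polynomial, then it has a basis $1,f_1,\ldots,f_k$ in which the $f_j$ are real homogeneous polynomials of positive degree.*

***Proof.*** Apply the transfer principle and (5) to determinants of values. The existence of a regular density shows that the $k+1$ generators are independent. Proposition 5(c) shows that their brackets lie in $\mathscr S$. By the Leibniz rule, $\mathscr S$ is closed under the bracket.

Let $a=f+O(\varepsilon)\in\mathscr S$, with $f\neq0$ real and $f(0)=0$. For any $b=b_0+O(\varepsilon)\in\mathscr S$ we have $[a,b]=D_fb_0+O(\varepsilon)$. Hence $D_f$ preserves $\mathscr S_0$.

Take a reduced echelon basis of $\mathscr S_0$ with respect to the monomials. The derivative $D_f$ of a basis element lies in $\mathscr S_0$ and has zero coefficients at all the pivots, so it is zero. By Lemma 8(b), the basis is real.

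Finally, for $t>0$ make the substitution
$$x\mapsto tx,\qquad m_\alpha\mapsto t^{N+|\alpha|}m_\alpha,\qquad\varepsilon\mapsto\varepsilon/t.$$
By (4) it fixes $\psi_i$, and it multiplies $\nabla\psi_i$ by $t^{-N}$. The real polynomials of $\mathscr S_0$ therefore form a space invariant under dilations. Such a space has a homogeneous basis. □

We call $\mathscr S_0$ the *limit space of $\psi$ at $(x_0,N)$*. For $N=0$ and generic moments, it is the limit of the span of $1$ and the functions $\varphi_i(x_0+\varepsilon x;Q_\varepsilon)$ as the dispersion $\varepsilon$ tends to zero.

## 4. Deformations of a mean parameter

Throughout this section, $f_1,\ldots,f_k$ are linearly independent real homogeneous polynomials of positive degree *with no common factor*. We number them so that $f_1$ has the lowest degree. Let $V$ be their span. Let $W$ be a complement of $\mathbb R\oplus V$ in $\mathbb R[x]$ spanned by homogeneous polynomials, and let $\pi$ be the projection on $W$. The subscript $\mathbb F$ denotes extension of scalars.

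### 4.1. The linear equations

**Lemma 11.** *Let $g_1,\ldots,g_k\in W_{\mathbb F}$ satisfy, for all $i,j$,*
$$D_{f_i}g_j=D_{f_j}g_i, \tag{6}$$
$$\pi_y\nabla_yg_j(x)\ \text{ is symmetric in }x,y. \tag{7}$$
*Then $g_j=u_j+\langle f_j\rangle w$ for some real polynomials $u_1,\ldots,u_k,w\in W$.*

***Proof.*** Write $L_j$ for $L_{f_j}$ acting in the variable $y$, and put $d_j=\deg f_j$.

*Step 1.* We claim that, if $K_1,\ldots,K_k\in\mathbb F[y]$ satisfy $L_iK_j=L_jK_i$, then $K_j=L_jh$ for some $h\in\mathbb F[y]$. The argument is the usual one for a filtered Koszul complex.

Suppose that the $K_j$ are not all zero, and let $n=\max_j(\deg K_j-d_j)$. Let $K_j^*$ be the homogeneous part of $K_j$ of degree $n+d_j$. The terms of degree $n+d_i+d_j$ give
$$f_iK_j^*=f_jK_i^*.$$
Thus $K_j^*=f_jh^*$ for a non-zero rational function $h^*$. Its denominator divides every $f_j$, so $h^*$ is a polynomial and $n\geqslant0$. Since the $L_j$ commute, the polynomials $K_j-L_jh^*$ satisfy the same equations, and they are all zero or have a smaller $n$. The claim follows by induction.

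By Lemma 8(a) and (6), the claim applies to each coefficient in $x$ of $\nabla_yg_j(x)$. We obtain a polynomial $h(x,y)$, lying in $W_{\mathbb F}$ as a function of $x$, such that
$$\nabla_yg_j(x)=L_jh(x,y). \tag{8}$$

*Step 2.* We show that $h$ does not depend on $y$. Put $w(x)=h(x,0)$. Since $\pi_yL_jw=0$, (7) and (8) show that $\pi_yL_j(h-w)$ is symmetric.

Suppose that $h\neq w$. Write the part of $h-w$ of highest total degree as
$$\sum_{l=1}^sa_l(x)b_l(y),$$
where the $a_l\in W_{\mathbb F}$ are homogeneous and independent, and the $b_l$ are homogeneous, independent and of positive degree. This is possible by decomposing each bidegree separately. As $\pi$ preserves degrees, the polynomial
$$\sum_{l=1}^sa_l(x)\,\pi(f_jb_l)(y)$$
is symmetric for every $j$. Hence each $\pi(f_jb_l)$ lies in the span $A$ of the $a_l$.

Let $P$ be the span of the products $f_jb_l$. These have no constant term, so
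$$P\subset V_{\mathbb F}\oplus A,\qquad\dim(V_{\mathbb F}\oplus A)=k+s.$$

On the other hand, $\dim P\geqslant k+s-1$. This is the linear Cauchy–Davenport inequality (see Hou *et al.* 2002), which is elementary here. For a monomial order, the two factor spaces have leading exponents $\alpha_1<\cdots<\alpha_k$ and $\gamma_1<\cdots<\gamma_s$. Then $P$ has the distinct leading exponents
$$\alpha_1+\gamma_1<\cdots<\alpha_k+\gamma_1<\cdots<\alpha_k+\gamma_s.$$

Every term of an element of $P$ has degree greater than $d_1$, so $f_1\notin P$. Counting dimensions gives
$$V_{\mathbb F}\oplus A=P\oplus\mathbb Ff_1.$$
Taking homogeneous parts, each $f_j$ is a combination of $f_1$ and of products $f_ib_l$ with $d_i<d_j$. By induction on the degree, $f_1$ divides every $f_j$. This contradicts the hypothesis, so $h=w$.

*Step 3.* Equation (8) now reads
$$\nabla_yg_j=w\,\nabla_y\langle f_j\rangle+D_{f_j}w.$$
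Taking the expectation in $y$ gives $D_{f_j}w=0$. By Lemma 8(b), $w$ is real. Then $\nabla_y(g_j-\langle f_j\rangle w)=0$, so $g_j-\langle f_j\rangle w$ is real. □

### 4.2. The nonlinear equations

We now follow the standard scheme of formal deformation theory. The solutions in Lemma 11 are all tangent to ratios of means, so they can be absorbed one order at a time.

**Proposition 12 (Rigidity).** *Let the analytic parameter $\psi$ have an orthogonal complement. If its limit space at some $(x_0,N)$ has a basis $1,f_1,\ldots,f_k$ as above, then $\psi$ is a ratio of means.*

***Proof.*** *Step 1: normal bases.* Let $\mathscr S$ be any system with this limit space. Choose elements of $\mathscr S$ with values $1,f_1,\ldots,f_k$ at $\varepsilon=0$. Their components along $\mathbb R\oplus V$ form a matrix $I+O(\varepsilon)$. Inverting it, we find a unique basis
$$1,\qquad a_j=f_j+G_j,\qquad G_j\in\varepsilon W_{\mathbb F}[[\varepsilon]].$$
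No non-zero element of $\mathscr S$ lies in $W_{\mathbb F}((\varepsilon))$. The bracket $[a_i,a_j]$ lies in both spaces, so
$$D_{a_i}G_j=D_{a_j}G_i. \tag{9}$$

Let $\Pi$ be the projection on $W_{\mathbb F}((\varepsilon))$ along $\mathscr S$. It sends $1$ to $0$ and $f_j$ to $-G_j$, so $\Pi=\pi+O(\varepsilon)$. Write $a_j=c_0+\sum_ic_i\nabla F_i$, where the gradients $\nabla F_i$ belong to $\mathscr S$. Then
$$\nabla_ya_j(x)=\nabla_yc_0+\sum_i(\nabla_yc_i)\nabla_xF_i+\sum_ic_i\nabla_y\nabla_xF_i.$$
The first two terms are killed by $\Pi_x$. By the definition of $\nabla$, the expression $\nabla_y\nabla_xF+\kappa\nabla_yF$ is symmetric, and $\Pi_x$ kills $\kappa\nabla_yF$. Consequently
$$\Pi_x\Pi_y\nabla_yG_j(x)\ \text{ is symmetric in }x,y. \tag{10}$$

Suppose that a second system with the same limit space has a normal basis $f_j+G_j'$, and that
$$G_j-G_j'=\varepsilon^ng_j+O(\varepsilon^{n+1}),\qquad n\geqslant1.$$
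Then $\Pi-\Pi'=O(\varepsilon^n)$, while $G_j'=O(\varepsilon)$. Subtract (9) and (10) for the two systems and take the coefficient of $\varepsilon^n$. The result is (6) and (7). By Lemma 11,
$$g_j=u_j+\langle f_j\rangle w,\qquad u_j,w\in W. \tag{11}$$

*Step 2: formal ratios of means.* Let $e_0,\ldots,e_k\in\mathbb R[x][[\varepsilon]]$ vanish at $x=0$, with $e_0=O(\varepsilon)$ and $e_j=f_j+O(\varepsilon)$ for $j\geqslant1$. Put
$$\theta_j=\frac{\langle e_j\rangle}{1+\langle e_0\rangle},\qquad b_j=e_j-\theta_je_0.$$
Direct differentiation gives
$$\nabla\theta_j=\frac{e_j-\theta_j(e_0+\kappa)}{1+\langle e_0\rangle}. \tag{12}$$
Thus $D_{b_i}\theta_j=c(b_i,b_j)/(1+\langle e_0\rangle)$ is symmetric in $i,j$, and $[b_i,b_j]=0$. Hence $1,b_1,\ldots,b_k$ span a system $\mathscr R$ with the given limit space.

Replace $e_j$ by $e_j+\varepsilon^nu_j$ and $e_0$ by $e_0-\varepsilon^nw$, where $u_j,w\in W$. This changes $b_j$, and also the $j$th element of the normal basis of $\mathscr R$, by
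$$\varepsilon^n(u_j+\langle f_j\rangle w)+O(\varepsilon^{n+1}).$$

*Step 3: induction.* Let $\mathscr S$ be the system of $\psi$, and start with $e_0=0$ and $e_j=f_j$. Suppose that the normal bases of $\mathscr S$ and $\mathscr R$ agree modulo $\varepsilon^n$. By (11) and Step 2, we can correct $e_0,\ldots,e_k$ at order $n$ so that they agree modulo $\varepsilon^{n+1}$. The corrections converge as formal series, and in the limit $\mathscr S=\mathscr R$.

Each $\nabla\psi_i$ has expectation zero, so it is a combination of the $\nabla\theta_j$ alone. By (12) it is a combination, over $\mathbb F((\varepsilon))$, of the $k+1$ series
$$e_0+\kappa,\ e_1,\ \ldots,\ e_k.$$
These series do not involve the moments. By (5), the series of every determinant (3) is therefore zero, even though each row has its own set of moments. By the transfer principle the determinants vanish identically. Hence $\psi$ is a ratio of means. □

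No convergence of the series $e_j$ was needed.

## 5. Orthogonality and mean parameters

The *initial form* at $x_0$ of a non-zero analytic function is its lowest non-zero homogeneous Taylor term. Consider the components of $\psi$ which are defined at $\delta_{x_0}$. Their influence functions at $\delta_{x_0}$ vanish at $x_0$. We say that $\psi$ is *coprime at $x_0$* if some non-zero linear combinations of these influence functions have initial forms with no common factor.

The linear term of $\varphi_i(\cdot\,;\delta_{x_0})$ is the differential at $x_0$ of $x\mapsto\psi_i(\delta_x)$. Thus $\psi$ is coprime wherever its restriction to the point masses has rank at least two. Coprimality persists when components are added to $\psi$, including components which are undefined at point masses.

**Theorem 13 (Converse of the mixed parametrization).** *Let $\psi$ be an analytic parameter which is coprime at some point. Then $\psi$ has an orthogonal complement if and only if it is a ratio of means.*

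***Proof.*** Sufficiency is Proposition 7. For necessity, take the point as the origin. Choose finitely many linear combinations $\chi_r$ of components whose influence functions at $\delta_0$ have initial forms $h_r$ with no common factor. Let $n_r=\deg h_r$ and $N=\max_rn_r\geqslant1$.

By (4), the nonlinear terms in the Taylor expansion of $\chi_r$ at $T(0)$ contribute $O(\varepsilon^{2N+2})$. Hence
$$\chi_r(Q_\varepsilon)=\chi_r(\delta_0)+\varepsilon^{N+n_r}\langle h_r\rangle+O(\varepsilon^{N+n_r+1}).$$
Taking gradients shows that the limit space contains every $h_r$.

By Proposition 10 the limit space has a real homogeneous basis $1,f_1,\ldots,f_k$. The $h_r$ are combinations of the $f_j$, so the $f_j$ have no common factor. Proposition 12 applies. □

**Theorem 14 (Rank one).** *Let the analytic parameter $\psi$ have an orthogonal complement. Suppose that $x\mapsto\psi_1(\delta_x)$ is defined and non-constant on some ball. Then at least one of the following holds.*

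(a) *$\psi$ is a ratio of means.*

(b) *For all $x_0$ in an open dense subset of $X$, the limit space at $(x_0,0)$ is spanned by $1,\ell,\ell^2,\ldots,\ell^k$, where $\ell$ is the differential of $x\mapsto\psi_1(\delta_x)$ at $x_0$.*

***Proof.*** Take $N=0$. On an open dense set of points $x_0$, the form $\ell$ is defined and non-zero. There
$$\nabla\psi_1=\varepsilon(\ell-\langle\ell\rangle)+O(\varepsilon^2).$$
Proposition 10 then gives a real homogeneous basis $1,f_1,\ldots,f_k$ of the limit space, with $f_1=\ell$. Let $U$ be its real span.

Consider the determinant of the values of $1,\varphi_1,\ldots,\varphi_k$ at $k+1$ points $x_0+\varepsilon x_t$ and at the measure $Q_\varepsilon$, with denominators cleared. Write its series as $\sum_n\varepsilon^n\omega_n(x_0)$. Each $\omega_n$ is a polynomial in the moments and the $x_t$, with coefficients analytic in $x_0$. Let $n$ be the first index for which $\omega_n$ is not identically zero. Restrict $x_0$ further to the open dense set where $\omega_n(x_0)\neq0$. Then $\omega_n(x_0)$ is a non-zero element of $\mathbb F$ times the determinant of the values of $1,f_1,\ldots,f_k$ at the $x_t$.

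Translating $\nu$ and the $x_t$ by a small vector $v$ has the same effect as replacing $x_0$ by $x_0+\varepsilon v$. The latter operation leaves the coefficient of $\varepsilon^n$ unchanged. A space of functions is determined by its determinant of values, up to a factor. Hence $U$ is invariant under translations, and therefore under differentiation.

If $U$ contains two independent linear forms at one such point $x_0$, Proposition 12 gives (a). Otherwise its linear forms are always the multiples of $\ell$, and we choose linear coordinates whose first member is $\ell$. Let $f\in U$ be homogeneous of degree $r\geqslant2$. By induction on the degree, $\partial_if=c_i\ell^{r-1}$ for all $i$. The identity $\partial_1\partial_if=\partial_i\partial_1f$ gives $c_i=0$ for $i>1$, so $f$ is a multiple of $\ell^r$. Invariance under differentiation forces the degrees to be consecutive. This is (b). □

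**Corollary 15.** *Let $X$ be bounded and $d\geqslant2$.*

(a) *Suppose that the components of an analytic parameter include the means, or the variances, of two coordinates. It has an orthogonal complement if and only if it is locally equivalent to a mean parameter. The level sets of the complement are then exponential models.*

(b) *The covariance matrix alone has no orthogonal complement.*

(c) *No analytic parameter, of any finite dimension, whose components include the location parameter of Example 2 has an orthogonal complement.*

***Proof.*** At $\delta_a$, the influence functions of a mean and of a variance are $x_i-a_i$ and $(x_i-a_i)^2$. So Theorem 13 applies in (a). Varying $a$ shows that $1\in E$, and we conclude as in Section 2.3.

In (b), $E$ would contain all polynomials of degree at most two. Its dimension would then exceed $k+1=d(d+1)/2+1$.

In (c), the rank on point masses is $d$. The space $E$ would contain an open set of translates of $x_1(1+|x|^2)^{-1/2}$. An analytic function whose translates span a finite-dimensional space is an exponential polynomial, and this function is not. □

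**Corollary 16 (Characterization of the mean).** *Let $X$ be bounded and convex, and let $k=d\geqslant2$. Let $\psi$ be an everywhere defined analytic parameter with $\psi(\delta_x)=x$. Suppose that $\psi(gQ)=g\psi(Q)$ for every rigid motion $g$, whenever $Q$ and $gQ$ are supported in $X$. If $\psi$ has an orthogonal complement, then $\psi(Q)=\mathrm E_Q[x]$.*

***Proof.*** By Theorem 13 the influence functions lie in a space $E$ of dimension $d+1$. They span $E$, because $M_q$ cannot be constant on an open set. By weak continuity, those at finitely supported measures already span it. Equivariance therefore makes $E$ invariant under infinitesimal translations and rotations.

Hence $E$ consists of exponential polynomials, and its finite set of exponents is invariant under $SO(d)$. The only exponent is then zero. A space of polynomials of dimension greater than one with these invariances contains all affine functions. So $E$ is the space of affine functions.

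It follows that $\psi$ is constant on the mixture segment joining $Q$ to the point mass at $\mathrm E_Q[x]$. □

***Remark 17.*** Smoothness on $\mathscr E$ cannot replace analyticity in the sense of Definition 1. Let $X$ be bounded and let $\mathscr E$ contain the uniform density. The parameter $(\mathrm E_q[x_1],\mathrm E_q[x_2],\mathrm E_q[\log q])$ is not a ratio of means. Yet the normalized models $q^{\theta_0}\mathrm e^{\theta_1x_1+\theta_2x_2}$ satisfy Proposition 5(b) for it.

## 6. Markov–Krein parameters

### 6.1. Construction

We now show that alternative (b) of Theorem 14 contains parameters which are not ratios of means. Let $y$ be a bounded non-constant analytic function on $X$, and let $I$ be the closure of its range. Let $h\not\equiv0$ be holomorphic on a convex neighbourhood of $I$ in $\mathbb C$, and real on $I$. Let $\gamma$ be a positively oriented contour around $I$ in that neighbourhood.

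The Stieltjes transform
$$G(z)=\mathrm E_Q\left[\frac1{z-y}\right]$$
has no zero outside $I$. Choose primitives $H_j$ of $z^{j-1}h(z)$ which are real on $I$, and put
$$\psi_j(Q)=-\frac1{2\pi\mathrm i}\oint_\gamma H_j(z)\frac{G'(z)}{G(z)}\,\mathrm dz,\qquad j=1,\ldots,k. \tag{13}$$
This is the integral of $H_j$ against the Markov–Krein transform of the law of $y$ (Kerov 1998). We have $\psi_j(\delta_x)=H_j(y(x))$, so the rank on point masses is one.

On a finite sample space the zeros of $G$ are Jacobi's elliptic coordinates, and (13) is a sum of Abel type. The bracket computation below is an analogue of the classical commutation of flows in those coordinates (see Moser 1980).

**Theorem 18 (Markov–Krein parameters).** *For every $k$, (13) is an analytic parameter of dimension $k$ which has an orthogonal complement at every density. If $1/h$ is not a polynomial, it is not a ratio of means.*

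***Proof.*** In Definition 1, take for $T(x)$ the function $z\mapsto1/(z-y(x))$ in $C^1(\gamma)$. Differentiate (13) and integrate by parts. The linear combinations of the influence functions are then
$$\varphi_P(y)=\frac1{2\pi\mathrm i}\oint_\gamma\frac{P(z)h(z)}{G(z)(z-y)}\,\mathrm dz, \tag{14}$$
where $P$ is a real polynomial of degree less than $k$. Let $\gamma'$ be a contour around $I$ inside $\gamma$. For $z$ outside $\gamma'$ put
$$C_P(z)=\frac1{2\pi\mathrm i}\oint_{\gamma'}\frac{P(\zeta)h(\zeta)}{G(\zeta)(z-\zeta)}\,\mathrm d\zeta.$$

*Regularity.* Between the contours, Cauchy's formula gives $Ph/G=\varphi_P+C_P$. Suppose that $\varphi_P$ vanishes on the range of $y$. Then it vanishes identically, and $Ph=GC_P$. Thus $Ph$ extends to an entire function which vanishes at infinity, so $P=0$. Every density is therefore regular.

*Brackets.* We have
$$\mathrm E_Q\left[\frac1{(\zeta-y)(z-y)}\right]=\frac{G(\zeta)-G(z)}{z-\zeta}.$$
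Write (14) on $\gamma'$. For $z\in\gamma$, the derivative of $G(z)$ along the score $\varphi_P$ is
$$\mathrm E_Q\left[\frac{\varphi_P}{z-y}\right]=\frac1{2\pi\mathrm i}\oint_{\gamma'}\frac{P(\zeta)h(\zeta)}{z-\zeta}\left(1-\frac{G(z)}{G(\zeta)}\right)\mathrm d\zeta=-G(z)C_P(z).$$
The derivative of $1/G$ is thus $C_P/G$. It follows that the bracket of $\varphi_P$ and $\varphi_R$ is given by (14) with $P$ replaced by $S=RC_P-PC_R$. Now
$$S(z)=\frac1{2\pi\mathrm i}\oint_{\gamma'}\frac{R(z)P(\zeta)-P(z)R(\zeta)}{z-\zeta}\,\frac{h(\zeta)}{G(\zeta)}\,\mathrm d\zeta \tag{15}$$
is a real polynomial of degree at most $k-2$. Hence Proposition 5(c) holds.

*Comparison with ratios of means.* At a point mass with $y=a$, (14) gives $\varphi_P=(y-a)P(y)h(y)$. If $\psi$ is a ratio of means, $E$ must therefore consist of the functions $h(y)R(y)$ with $\deg R\leqslant k$.

Take a two-point law with values $a<b$ of $y$. Then $1/G=(z-a)(z-b)/(z-\xi)$, where $\xi\in(a,b)$ is arbitrary. Choose $\xi$ with $h(\xi)\neq0$. For $P=1$, the residue theorem gives
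$$\varphi_P(y)=\frac{h(y)(y-a)(y-b)-h(\xi)(\xi-a)(\xi-b)}{y-\xi}.$$
If this equals $h(y)R(y)$, then $h$ times a polynomial is a non-zero constant. So $1/h$ is a polynomial. □

### 6.2. An example

In this subsection $m_r=\mathrm E_Q[y^r]$. Define the Markov–Krein moments $\tau_r$ by
$$\log\Big(1+\sum_{r\geqslant1}m_rt^r\Big)=\sum_{r\geqslant1}\frac{\tau_r}{r}t^r.$$
Thus
$$\tau_1=m_1,\qquad\tau_2=2m_2-m_1^2,\qquad\tau_3=3m_3-3m_1m_2+m_1^3.$$
For $h(z)=z^n$, (13) gives $\psi_j=\tau_{n+j}/(n+j)$ up to an additive constant. Hence *any $k$ consecutive Markov–Krein moments have an orthogonal complement*. The case $n=0$ is the mixed parametrization for the first $k$ moments.

For $n\geqslant1$ the parameter is not defined, even locally, by a non-singular estimating equation $\mathrm E_q[g(x,\psi(q))]=0$. For such a parameter, $M_q$ would be spanned by the components of $g(\cdot,\psi(q))$, and so would depend only on $\psi(q)$. Here the monic element of lowest degree in $M_q$ is
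$$y^{n+1}-m_1y^n+\cdots,$$
so $M_q$ determines $m_1$. But $\tau_1,\ldots,\tau_{n+k}$ are triangular coordinates for the first $n+k$ moments. Thus $m_1=\tau_1$ is not locally constant on the level sets of $\psi$.

In the smallest case, $n=1$ and $k=2$, the influence functions are, up to additive constants,
$$\varphi_1=y^2-m_1y,\qquad\varphi_2=y^3-m_1y^2-(m_2-m_1^2)y.$$
Formula (15), or a direct computation, gives
$$\beta_{12}=-(m_3-2m_1m_2+m_1^3)\,\varphi_1.$$
This proves that the pair in the Introduction has an orthogonal complement.
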